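# Zeno Behavior in Networks of Linearly Coupled Analytic Systems under Local-energy Triggering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu, Han and Chen synchronize coupled systems by letting each node refresh its diffusion term when the sampling error reaches $\sigma$ times the square root of its local disagreement energy. We ask how likely this rule is to produce Zeno behavior, for at least three nodes in $\mathbb R^n$ on a connected undirected graph with identity inner coupling. Two kinds of thresholds are treated. First, suppose the node dynamics are real analytic with at most linear outward growth, and $\sigma$ is redrawn after each event from a density on an arbitrarily short interval. Then Zeno behavior has probability zero from almost every initial state if and only if $n\ge2$ or the graph has no leaf. Second, suppose $\sigma$ is constant and the node dynamics are $f(x)=\chi x$. Then an execution starting in general position is Zeno-free whenever $\sigma$ is transcendental over the data. We also give a threshold bound for synchronization under the Quad condition, and examples with $n\ge2$ showing that it cannot be increased.

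## I. Introduction

Event-triggered control updates an input only when the sampling error becomes large compared with the state [1]. In a network, a node can compare its error only with a local quantity, which may vanish long before the network synchronizes. Infinitely many events can then occur in finite time. This is Zeno behavior, and a Lyapunov estimate says nothing beyond the time at which it happens.

The early distributed rules [2], [3] face this difficulty, as explained in the survey [4]. The threshold in [3] is proportional to the norm of the diffusion term, and [5] pointed out that this rule is not Zeno-free. Zeno behavior in finite-time consensus was studied in [6]. The usual remedies change the structure of the trigger. Time-dependent thresholds are used in [7], an additional broadcast rule in [8], and internal dynamic variables in [9], [10]. The rule in [10] has a designable minimum inter-event time. A randomized trigger for distributed optimization was designed in [11].

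Lu, Han and Chen [12] took the threshold of node $i$ proportional to $z_i$, where $z_i^2$ is the sum of the squared distances to its neighbors. They bounded the next inter-event interval from below for at least one node. To cover all nodes, they assumed that every $z_i^2$ stays above a fixed fraction of the total energy. This inequality holds at all states only on complete graphs.

Their threshold has a feature that seems not to have been used. It vanishes only when a node agrees with *all* of its $d_i$ neighbors, which is a system of $nd_i$ scalar equations. A typical curve should miss such a set if $nd_i\ge2$. We therefore ask whether Zeno behavior is exceptional under this rule.

Counting dimensions does not settle the question. Improbability theorems are known for gravitational collisions [13] and for Zeno executions of a class of volume-preserving hybrid systems [14]. Here an update erases the held input, and no invariant volume is available. Moreover, infinitely many state-dependent updates can precede the moment at which $z_i$ vanishes.

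We consider random and constant thresholds, with identity inner coupling.

- For analytic node dynamics with at most linear outward growth, an arbitrarily small random variation of the thresholds makes the dimension count exact. Zeno behavior is exceptional unless the nodes are scalar and the graph has a leaf (Theorem 2). No offset, clock or dwell time is added.
- For a constant threshold and $f(x)=\chi x$, transcendence of the threshold excludes Zeno behavior from initial states in general position (Theorem 3).
- In the synchronization condition of [12], the largest Laplacian eigenvalue can be replaced by the algebraic connectivity. For $n\ge2$ the resulting bound is sharp on a family of networks (Theorems 1 and 4).

We know of no earlier almost-everywhere exclusion of Zeno behavior for a distributed trigger that does have Zeno executions.

Sec. II sets up the model and treats random thresholds. Sec. III treats constant thresholds. Examples are in Sec. IV, and Sec. V concludes.

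## II. Random Thresholds

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $m\ge3$ nodes, neighbor sets $\mathcal N_i$, and Laplacian $L$ with eigenvalues $0<\lambda_2\le\dots\le\lambda_m$. For states $x^i\in\mathbb R^n$, put
$$q_i(x)=\sum_{j\in\mathcal N_i}(x^j-x^i),\qquad z_i(x)=\Big(\sum_{j\in\mathcal N_i}\|x^j-x^i\|^2\Big)^{1/2}.$$
Along a solution we write $q_i(t)$ and $z_i(t)$. With $c>0$ and $t_0^i=0$, the network is
$$\dot x^i=f(x^i)+c\,\hat q_i,\qquad \hat q_i(t)=q_i(t_k^i),\quad t_k^i\le t<t_{k+1}^i. \tag{1}$$
Throughout, we assume that
$$f\text{ is real analytic and }\ \xi^\top f(\xi)\le C(1+\|\xi\|^2)\ \text{ for all }\xi\in\mathbb R^n. \tag{2}$$
The updating rule is
$$t_{k+1}^i=\min\{t\ge t_k^i:\ \|q_i(t_k^i)-q_i(t)\|=\sigma_k^i z_i(t)\}, \tag{3}$$
with $\min\emptyset=\infty$ and thresholds $\sigma_k^i\in[\underline\sigma,\bar\sigma]\subset(0,\infty)$. With equal thresholds, this is the first rule of [12, Theorem 1] for $P=\Gamma=I$.

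Initial states are always taken with every $z_i>0$. List the events after time $0$ chronologically, breaking ties by node index. Let $T$ be the limit of their times, with $T=\infty$ if the list is finite. The execution is *Zeno* if $T<\infty$. If $z_i$ ever vanishes, (3) triggers infinitely often at that instant, which also counts as Zeno. Hence on $[0,T)$ the errors $e_i=\hat q_i-q_i$ satisfy
$$z_i>0,\qquad \|e_i\|\le\bar\sigma z_i,\qquad \|\hat q_i\|\le(\sqrt m+\bar\sigma)z_i. \tag{4}$$

We first examine the Lyapunov function of [12],
$$V=\sum_{\{i,j\}\in\mathcal E}\|x^i-x^j\|^2=\frac12\sum_i z_i^2 .$$
Suppose that $f$ satisfies the Quad condition
$$(\xi-\zeta)^\top(f(\xi)-f(\zeta))\le\chi\|\xi-\zeta\|^2\quad\text{for all }\xi,\zeta\in\mathbb R^n. \tag{5}$$
The stacked vectors $q$ and $e$ obey $\|q\|^2\ge\lambda_2V$ and $\|e\|\le\bar\sigma\sqrt{2V}$. Also,
$$\dot V\le2\chi V-2c\,q^\top(q+e)\le 2\chi V-2c\|q\|\big(\|q\|-\bar\sigma\sqrt{2V}\big). \tag{6}$$

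**Theorem 1.** *Suppose that (5) holds with $0\le\chi<c\lambda_2$, and that*
$$\bar\sigma<\sigma_*:=\frac{c\lambda_2-\chi}{c\sqrt{2\lambda_2}} .$$
*Then $V(t)\le V(0)\exp[-2c\sqrt{2\lambda_2}(\sigma_*-\bar\sigma)t]$ on $[0,T)$. In particular, every execution that is not Zeno synchronizes exponentially.*

*Proof.* Since $\sqrt2\,\bar\sigma<\sqrt{\lambda_2}$, the right side of (6) decreases in $\|q\|$ for $\|q\|\ge\sqrt{\lambda_2V}$. Substitute this lower bound. ∎

**Remark 1.** The bound stated in [12] is $(c\lambda_2-\chi)/(c\sqrt{\lambda_m})$. Its derivation takes $\sum_i z_i^2$ to be $V$ rather than $2V$. With that factor restored, it gives $(c\lambda_2-\chi)/(c\sqrt{2\lambda_m})$. Theorem 1 refines the same computation.

The main result decides when $T=\infty$. It needs neither (5) nor small thresholds.

**Theorem 2.** *Suppose that (2) holds and that the $\sigma_k^i$ are independent, with a common probability density on $[\underline\sigma,\bar\sigma]$.*

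1. *If $n\ge2$, or if $\mathcal G$ has no leaf, then for Lebesgue-almost every initial state the execution is almost surely not Zeno. Under the hypotheses of Theorem 1, it also synchronizes exponentially.*
2. *If $n=1$ and $\mathcal G$ has a leaf, there is a nonempty open set of initial states from which the execution is Zeno for every choice of thresholds.*

The proof uses four lemmas. The first shows that a Zeno execution ends in the collision of a cluster of nodes. The second transfers null sets through finitely many events. The last two handle the infinite tail of events, for clusters of at least three nodes and for pairs. All sets used below are measurable, since event times are Borel functions of the data.

**Lemma 1.** *If $T<\infty$, then $x(T)=\lim_{t\uparrow T}x(t)$ exists and $\{i:z_i(T)=0\}$ is nonempty. Let $Z$ be a connected component of this set, and let $B$ be the set of nodes outside $Z$ with a neighbor in $Z$. Then all nodes of $Z\cup B$ have the same state at $T$, the set $B$ is a vertex cut, and each node of $B$ triggers finitely often.*

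*Proof.* By (2) and (4), $\frac{d}{dt}\|x\|^2\le C'(1+\|x\|^2)$. So $x$ is bounded and Lipschitz on $[0,T)$, and $x(T)$ exists. By (4) and local Lipschitz continuity of $f$, we also have $|\dot V|\le C''V$. Hence $V(T)>0$.

If $z_i(T)>0$, then $q_i$ moves by at least $\underline\sigma\min_{[0,T]}z_i>0$ between consecutive events of $i$. Such a node triggers finitely often, so some $z_i(T)$ is zero. The nodes of $B$ have $z_j(T)>0$ because $Z$ is a component.

Every edge meeting $Z$ has equal end states at $T$, so the states on $Z\cup B$ coincide. Since $V(T)>0$, some node lies outside $Z\cup B$, and $B$ separates it from $Z$. ∎

To prove part 1, by Fubini's theorem we may take $x(0)$ to be a standard Gaussian vector independent of the thresholds, and show that $\mathbb P(T<\infty)=0$. For a word $\mathbf i=(i_1,\dots,i_N)$, $N\ge0$, let $A_{\mathbf i}$ be the set of outcomes whose first $N$ events occur before $T$, at these nodes in this order. Let $X_{\mathbf i}$ be the value of $(x,\hat q)$ just after the last of them.

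**Lemma 2.** *Let $\Lambda$ be a linear map of $(x,\hat q)$ into $\mathbb R^d$ such that $x\mapsto\Lambda(x,q(x))$ is onto. Then $\mathbb P(A_{\mathbf i},\ \Lambda X_{\mathbf i}\in E)=0$ for every null set $E\subset\mathbb R^d$.*

*Proof.* Ignore (3), and update the nodes $i_1,\dots,i_N$ after prescribed gaps $\tau\in[0,\infty)^N$. By (2), the resulting state $\Psi(x_0,\tau)$ is analytic on a neighborhood of $\mathbb R^{nm}\times[0,\infty)^N$. Since $\Psi(x_0,0)=(x_0,q(x_0))$, some $d\times d$ Jacobian minor of $\Lambda\Psi$ is not identically zero. By analyticity, $\Lambda\Psi$ is a submersion almost everywhere. Thus $E'=(\Lambda\Psi)^{-1}(E)$ is null.

Define $\Phi(x_0,\tau)=(x_0,r_1,\dots,r_N)$, where $r_k$ is the value of $\|e_{i_k}\|/z_{i_k}$ just before the $k$th prescribed update. Where the denominators are positive, $\Phi$ is a locally Lipschitz map between spaces of equal dimension. So it maps null sets to null sets.

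On $A_{\mathbf i}$, the value of $\Phi$ at the actual gaps consists of $x(0)$ and $N$ thresholds, whose indices are distinct and determined by $\mathbf i$. This vector has a density, so it lies in $\Phi(E')$ with probability zero. ∎

The kernel of $L$ contains only constant vectors. Applying Lemma 2 to all words shows that, almost surely, at all times before $T$,
$$\sum_{j\in J}\hat q_j\ne0\quad(\emptyset\ne J\subsetneq\mathcal V),\qquad \hat q_j\ne\hat q_l\quad(j\ne l). \tag{7}$$

Consider a Zeno execution satisfying (7), with $Z$ and $B$ as in Lemma 1. Let $\bar x$ solve $\dot{\bar x}=f(\bar x)$ near $T$, with $\bar x(T)$ the common state of $Z\cup B$. Put
$$y^j=x^j-\bar x,\qquad \epsilon=T-t,\qquad \epsilon_k^i=T-t_k^i .$$
For $j\in B$, let $u_j$ be the last value of $c\hat q_j$ before $T$. Let $Z'$ be the nonempty set of nodes of $Z$ with a neighbor in $B$. For $i\in Z'$, define
$$U_i=\sum_{j\in\mathcal N_i\cap B}u_j,\qquad W_i=\Big(\sum_{j\in\mathcal N_i\cap B}\|u_j\|^2\Big)^{1/2},\qquad\theta_i=\frac{W_i}{\|U_i\|},$$
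where $U_i\ne0$ by (7). Finally, for $\theta>0$ set
$$S(\theta;s_0,s_1,\dots)=\sum_{r\ge0}(1-\rho_r)\rho_0^2\cdots\rho_{r-1}^2\in(0,1],\qquad\rho_r=\frac1{1+\theta s_r},$$
and write $S_k^i=S(\theta_i;\sigma_k^i,\sigma_{k+1}^i,\dots)$. Random series of this form are known as perpetuities; see [15].

**Lemma 3.** *If $i\in Z\setminus Z'$, then $y^i=O(\epsilon^3)$. If $i\in Z'$, then $i$ triggers infinitely often before $T$, and*
$$q_i(t_k^i)=-\epsilon_k^iU_i+O((\epsilon_k^i)^2),\qquad \epsilon_{k+1}^i=\frac{\epsilon_k^i}{1+\theta_i\sigma_k^i}+O((\epsilon_k^i)^2). \tag{8}$$
*Moreover, for $t_k^i\le t\le t_{k+1}^i$,*
$$y^i(t)=cU_i\big[(\epsilon_k^i)^2S_k^i-\epsilon_k^i(t-t_k^i)\big]+O((\epsilon_k^i)^3). \tag{9}$$
*These estimates hold as $t\uparrow T$, with constants that may depend on the execution.*

*Proof.* On $Z\cup B$ we have $y^j=O(\epsilon)$ and $\dot y^j=c\hat q_j+O(\|y^j\|)$. Hence $y^j=-\epsilon u_j+O(\epsilon^2)$ for $j\in B$.

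For $i\in Z$ we have $z_i=O(\epsilon)$, so (4) gives $\hat q_i=O(\epsilon)$. Thus $y^i=O(\epsilon^2)$, and
$$y^i(t)=-c\int_t^T\hat q_i(s)\,ds+O(\epsilon^3). \tag{10}$$
If $i\notin Z'$, all its neighbors lie in $Z$. Then $z_i=O(\epsilon^2)$, and (4) and (10) give $y^i=O(\epsilon^3)$.

If $i\in Z'$, then
$$q_i=-\epsilon U_i+O(\epsilon^2),\qquad z_i=\epsilon W_i+O(\epsilon^2).$$
The held value $\hat q_i$ tends to zero and is never zero by (7), so it is updated infinitely often. Dropping the superscript $i$, the equality in (3) reads
$$(\epsilon_k-\epsilon_{k+1})\|U_i\|=\sigma_kW_i\epsilon_{k+1}+O(\epsilon_k^2).$$
This proves (8).

The numbers $\rho_k=1/(1+\theta_i\sigma_k)$ lie in a compact subset of $(0,1)$. So $\epsilon_k$ decays geometrically, and uniformly in $r\ge k$,
$$\epsilon_r=\epsilon_k\rho_k\cdots\rho_{r-1}\,(1+O(\epsilon_k)).$$
Therefore $\sum_{r\ge k}\epsilon_r(\epsilon_r-\epsilon_{r+1})=\epsilon_k^2S_k^i+O(\epsilon_k^3)$. Substituting the held values from (8) into (10) gives (9). ∎

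Next consider a leaf $i$ whose neighbor $b$ holds a constant input $u\neq0$. Measure time from an event of $i$, and let $s=(s_0,s_1,\dots)$ be the thresholds of $i$ from then on. The variables $p=x^b$ and $y=x^b-x^i$ obey
$$\dot p=f(p)+u,\qquad\dot y=u+f(p)-f(p-y)-c\,y(t_k), \tag{11}$$
and the next event occurs when $\|y-y(t_k)\|=s_k\|y\|$. Let $D_\delta(p(0),u,s)$ be the set of $y(0)\ne0$ for which $y$ reaches zero at a time $T\le\delta$, with $\|y\|\le\delta$ until then.

**Lemma 4.** *For each compact set $\mathcal K\subset\mathbb R^n\times(\mathbb R^n\setminus\{0\})$ there is $\delta>0$ with the following property. For all $(p(0),u)\in\mathcal K$ and all threshold sequences $s$, the set $D_\delta(p(0),u,s)$ meets each hyperplane orthogonal to $u$ in at most one point.*

*Proof.* All constants below are uniform in $(p(0),u)\in\mathcal K$, in $s$, and in small $\delta$. Take $y(0)\in D_\delta$. Between events, $\|y(t_k)\|\le(1+\bar\sigma)\|y(t)\|$. So there are infinitely many events before $T$, and $\dot y=u+O(\|y\|)$. Consequently,
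$$y=-(T-t)u+O((T-t)^2).$$
Write $y(t_k)=-a_ku+v_k$ with $v_k\perp u$, and put $\rho_k=1/(1+s_k)$. The computation that proved (8), now with $\theta=1$, gives
$$a_k\asymp a_0\rho_0\cdots\rho_{k-1},\qquad v_k=O(a_k^2),\qquad t_{k+1}-t_k=a_k(1-\rho_k+O(a_k)). \tag{12}$$
In particular, $\sum_ka_k=O(\delta)$.

We now differentiate the map from one event to the next. At an event with coordinates $(t,a,v)$, put $\nu=v/a$ and $Y(h)=y(t+ah)/a$. Then $Y(0)=-u+\nu$, and
$$Y'=u+f(p(t+ah))-f(p(t+ah)-aY)-caY(0).$$
This equation is smooth in its parameters, including at $a=0$. Hence
$$Y(h)=(h-1)u+\nu+aR(t,a,\nu,h)$$
with $R$ smooth. At $a=0$, the triggering equation is
$$h^2\|u\|^2=s_k^2\big((1-h)^2\|u\|^2+\|\nu\|^2\big).$$
For $\nu=0$ it has the simple root $1-\rho_k$. The implicit function theorem continues this root to a smooth function $H(t,a,\nu)$ with $\partial_\nu H(t,0,0)=0$. By (12), this is the root used by the execution when $\delta$ is small.

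The next event therefore occurs after a time $\tau=aH(t,a,v/a)$, at the point
$$y^+=-(a-\tau)u+v+a^2R(t,a,v/a,H).$$
Where $v=O(a^2)$, the derivative of $\tau$ with respect to $(t,a,v)$ is $(0,1-\rho_k,0)+O(a)$, and the derivative of the last term is $O(a)$. In the coordinates $(t+a,a,v)$, the event map thus has Jacobian
$$\operatorname{diag}(1,\rho_k,I)+O(a). \tag{13}$$

Take two points of $D_\delta$ with the same $a_0$, and let $\Delta_k$ be the difference of their coordinates at the $k$th event. By (12), their values of $a_k$ are comparable. So $a\asymp a_k$ and $v=O(a^2)$ on the segment joining them.

By (13), $\|\Delta_{k+1}\|\le(1+O(a_k))\|\Delta_k\|$, and hence $\Delta_k=O(\|\Delta_0\|)$. At step $k$, the $v$-component of $\Delta_k$ changes by $O(a_k\|\Delta_0\|)$. This component has norm $\|\Delta_0\|$ initially and tends to zero. Thus $\|\Delta_0\|\le O(\delta)\|\Delta_0\|$, which forces $\Delta_0=0$ for small $\delta$. ∎

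*Proof of Theorem 2.* (1) Fix a candidate set $Z$, and with it $B$ and $Z'$. Let $\Omega$ be the set of outcomes for which the execution is Zeno, (7) holds, and $Z$ is a component as in Lemma 1. There are finitely many candidates, so it suffices to prove $\mathbb P(\Omega)=0$.

*Case A: $|Z\cup B|=2$.* Then $Z=\{i\}$ is a leaf and $B=\{b\}$, so $n\ge2$ by hypothesis. Fix $\mathcal K$ and its $\delta$ from Lemma 4. By Fubini's theorem, the set
$$E(s)=\{(p,u,y):(p,u)\in\mathcal K,\ y\in D_\delta(p,u,s)\}$$
is null for every $s$.

The map $\Lambda(x,\hat q)=(x^b,c\hat q_b,x^b-x^i)$ satisfies the hypothesis of Lemma 2, because $b$ has a second neighbor. Let $\mathbf i$ be a word that ends in $i$ and contains $i$ exactly $k$ times. The sequence $s=(\sigma_k^i,\sigma_{k+1}^i,\dots)$ is independent of $(A_{\mathbf i},X_{\mathbf i})$. Conditioning on it gives
$$\mathbb P(A_{\mathbf i},\ \Lambda X_{\mathbf i}\in E(s))=0 .$$
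On $\Omega$, every sufficiently late event of $i$ starts a solution of (11) of the type in Lemma 4. So $\Omega$ is covered by these null events as $\mathbf i$ varies and $\mathcal K$ runs through a countable exhaustion.

*Case B: $|Z\cup B|\ge3$.* We show that a collision would allow the future thresholds of one node to be predicted.

Fix $i\in Z'$ and write $\epsilon_k=\epsilon_k^i$. Let $\mathcal F_k$ be generated by $x(0)$, by all thresholds of the other nodes, and by $\sigma_0^i,\dots,\sigma_{k-1}^i$. These data determine the execution up to $t_k^i$. Call a sequence *known* if, on $\Omega$, its $k$th term equals an $\mathcal F_k$-measurable variable for all large $k$.

The inputs of $B$ are eventually constant, so all $u_j$, $U_l$ and $\theta_l$ are known. By (8), $\epsilon_k$ is known up to a factor $1+o(1)$. We claim that
$$y^i(t_k^i)\ \text{ is known up to an error }o(\epsilon_k^2). \tag{14}$$

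Suppose first that $B$ contains two nodes $j,l$. Then $x^j-x^l=-\epsilon(u_j-u_l)+O(\epsilon^2)$, with $u_j\ne u_l$ by (7). For large $k$, $T$ is therefore the first time at which these nodes meet when continued from $t_k^i$ with frozen inputs. Thus $T$, $\bar x$ and $y^i(t_k^i)$ are known exactly.

Otherwise $Z$ contains a node $l\ne i$. Since $y^i=x^i-x^l+y^l$, it is enough to know $y^l(t_k^i)$ up to $o(\epsilon_k^2)$. If $l\notin Z'$, this quantity is $O(\epsilon_k^3)$.

If $l\in Z'$, choose $r$ with $t_r^l\le t_k^i<t_{r+1}^l$. Both $r$ and $t_k^i-t_r^l$ are known. By (8), $\epsilon_r^l$ is known up to a factor $1+o(1)$, and $\epsilon_r^l=O(\epsilon_{r+1}^l)=O(\epsilon_k)$. Also $S_r^l$ is known, because $\mathcal F_k$ contains all thresholds of $l$. Formula (9) for node $l$ now proves (14).

By (9) for node $i$,
$$S_k^i=\frac{\|y^i(t_k^i)\|}{c\|U_i\|\epsilon_k^2}+o(1).$$
Hence there are $\mathcal F_k$-measurable variables $G_k$ such that $S_k^i-G_k\to0$ on $\Omega$.

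For fixed $\theta>0$, the variable $S=S(\theta;\sigma_0^i,\sigma_1^i,\dots)$ has no atoms. Indeed, $S=1-\rho_0+\rho_0^2S'$, where $S'$ is independent of $\rho_0$. Given $S'$, this is a nonconstant polynomial in a variable with a density. It follows that
$$\omega(\theta,\eta):=\sup_{g\in\mathbb R}\mathbb P(|S-g|<\eta)\to0\quad\text{as }\eta\downarrow0 .$$

Let $\theta^{(p)}$ be the value of $\theta_i$ computed from the inputs held at $t_p^i$, and set it to $1$ where this is undefined. For $k\ge p$, both $\theta^{(p)}$ and $G_k$ are $\mathcal F_k$-measurable, while $(\sigma_k^i,\sigma_{k+1}^i,\dots)$ is independent of $\mathcal F_k$. Therefore
$$\mathbb P\big(|S(\theta^{(p)};\sigma_k^i,\sigma_{k+1}^i,\dots)-G_k|<\eta\big)\le\mathbb E\,\omega(\theta^{(p)},\eta).$$
On $\Omega_p=\Omega\cap\{\theta^{(p)}=\theta_i\}$, the inequality inside the probability holds for all large $k$. Fatou's lemma gives $\mathbb P(\Omega_p)\le\mathbb E\,\omega(\theta^{(p)},\eta)$. Letting $\eta\downarrow0$ gives $\mathbb P(\Omega_p)=0$ by bounded convergence. Since $\Omega=\bigcup_p\Omega_p$, part 1 follows.

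(2) Let $i$ be a leaf with neighbor $b$. Let $x^*$ be zero at $i$ and $b$, with distinct positive values elsewhere. Then $z_j(x^*)>0$ for $j\ne i$, and $\gamma=cq_b(x^*)/2>0$.

By (4), speeds near $x^*$ are bounded independently of the thresholds. Hence there are a neighborhood of $x^*$ and a number $\delta>0$ such that every execution starting there has two properties on $[0,\min(\delta,T))$. Only node $i$ triggers, and $y=x^b-x^i$ satisfies
$$\dot y=cq_b(x(0))+O(|y|)\ge\gamma .$$
If also $-\gamma\delta<y(0)<0$, then $T>\delta$ would force $z_i=|y|$ to vanish before $T$, contrary to (4). So $T\le\delta$ on this open set. ∎

**Remark 2.** Condition (2) covers linear systems, the Lorenz system, and neural network models with $\tanh$ activations. It does not cover the piecewise linear Chua circuit simulated in [12]. Theorem 2 gives finitely many events on bounded intervals. It does not give a uniform minimum inter-event time, or robustness to disturbances in the sense of [16].

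## III. Constant Thresholds

Now let all thresholds equal one number $\sigma>0$, as in [12]. The proof of Lemma 2 no longer applies. For $f(x)=\chi x$, which includes single integrators, an algebraic argument takes its place.

For a vertex cut $B$, stack the differences within $B$ into two vectors,
$$X_B=(x^j-x^l)_{j,l\in B},\qquad Q_B=(\hat q_j-\hat q_l)_{j,l\in B},$$
and let
$$g_B(x,\hat q)=\|X_B\|^2\|Q_B\|^2-(X_B^\top Q_B)^2 .$$
We say that $x$ is in *general position* if
$$q_i\big(\chi x+cq(x)\big)\ne0\ \text{ for all }i,\qquad g_B(x,q(x))\ne0\ \text{ for all vertex cuts }B. \tag{15}$$
These are finitely many polynomial conditions on the initial state. Two nodes $j\ne l$ are *twins* if $\mathcal N_j\setminus\{l\}=\mathcal N_l\setminus\{j\}$.

We use Chevalley's extension theorem.

**Lemma 5** ([17, Theorem 3.1.1]). *Let $\mathcal R$ be a subring of a field $F$, and let $\mathfrak p$ be a prime ideal of $\mathcal R$. Then $F$ has a valuation ring $\mathcal O\supset\mathcal R$ whose maximal ideal $\mathfrak m$ satisfies $\mathfrak m\cap\mathcal R=\mathfrak p$.*

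Recall that in this situation every $h\in F\setminus\mathfrak m$ has $1/h\in\mathcal O$.

**Theorem 3.** *Suppose that $f(x)=\chi x$ and that all thresholds equal $\sigma$.*

1. *Let $x(0)$ be in general position, and let $K$ be the field generated over $\mathbb Q$ by $c$, $\chi$ and the coordinates of $x(0)$. If $\sigma$ is transcendental over $K$, the execution is not Zeno. In particular, at most countably many thresholds make this initial state Zeno.*
2. *Suppose that $\chi<c\lambda_2$, that $\mathcal G$ has no twins, and that $n(|B|-1)\ge2$ for every vertex cut $B$. If $\sigma$ is transcendental over $\mathbb Q(c,\chi)$, the Zeno initial states lie in a countable union of proper algebraic subsets of $\mathbb R^{nm}$.*

*Proof.* (1) The ring $K[\sigma]$ is a polynomial ring, so $(\sigma)$ is a prime ideal in it. Lemma 5 gives a valuation ring $\mathcal O$ of $\mathbb R$ with $K\subset\mathcal O$ and $\sigma\in\mathfrak m$. Nonzero elements of $K$ are units of $\mathcal O$.

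We claim that just after each event before $T$, all coordinates of $(x,\hat q)$ lie in $\mathcal O$, and
$$(x,\hat q)\equiv\big(x(0),q(x(0))\big)\pmod{\mathfrak m}. \tag{16}$$
This holds at time $0$. Suppose it holds after some event, and put $v=\chi x+c\hat q$. Then $v\equiv v_0:=\chi x(0)+cq(x(0))$. After a further time $\tau$ without events, the state is $x+hv$, where $h=\int_0^\tau e^{\chi s}ds$. If the next event is at node $i$, the corresponding $h$ solves
$$\|\hat q_i-q_i(x)-h\,q_i(v)\|^2-\sigma^2z_i(x+hv)^2=0 .$$

The left side is a quadratic polynomial in $h$ with coefficients in $\mathcal O$. Modulo $\mathfrak m$ it equals $\|q_i(v_0)\|^2h^2$, and $\|q_i(v_0)\|^2$ is a unit by (15). Dividing by the leading coefficient gives
$$h^2+b_1h+b_0=0,\qquad b_0,b_1\in\mathfrak m .$$
If $h\notin\mathfrak m$, then $1=-b_1/h-b_0/h^2\in\mathfrak m$, which is impossible. So $h\in\mathfrak m$, and (16) persists after the update. Simultaneous events correspond to $h=0$.

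Now suppose that $T<\infty$, and take $B$ from Lemma 1. Let $(x,\hat q)$ be the state just after the last event of a node of $B$ before $T$, or the initial state if there is none. From then on the nodes of $B$ hold constant inputs, and they coincide at $T$. Hence
$$(1+\chi h)X_B+ch\,Q_B=0$$
for some $h>0$, so $g_B(x,\hat q)=0$. By (16), however, this number is congruent to $g_B(x(0),q(x(0)))$, which is a unit. This is a contradiction.

(2) We first check that none of the polynomials in (15) is identically zero. The $i$th column of $L$ is nonzero and orthogonal to the constant vectors, so $\chi I-cL$ does not annihilate it. This settles the first condition.

For the second, take distinct $j,l\in B$. They are not twins, so the state of a third node occurs in $q_j-q_l$. If $n\ge2$, we can therefore make $x^j-x^l$ and $q_j-q_l$ linearly independent. If $n=1$, then $B$ contains a third node $r$, and we can arrange that $x^j=x^l\ne x^r$ and $q_j\ne q_l$. In both cases $g_B\ne0$.

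Finally, suppose that $\sigma$ is algebraic over $K$. Then $P(x(0),\sigma)=0$ for one of the countably many nonzero polynomials $P$ over $\mathbb Q(c,\chi)$. Since $\sigma$ is transcendental over this field, $P(\cdot,\sigma)$ is not identically zero. Outside all these zero sets, part 1 applies. ∎

**Remark 3.** Part 2 applies to twin-free 2-connected graphs when $n\ge2$, and to twin-free 3-connected graphs when $n=1$. If also $\chi\ge0$ and $\sigma<\sigma_*$, Theorem 1 shows that the constant-threshold rule synchronizes the network from almost every initial state.

## IV. Examples

### A. An explicit Zeno-free execution

Take the ring with nodes $0,\dots,4$, and let $f=0$, $c=1$ and $x^j(0)=(j,2^j)\in\mathbb R^2$. The vectors $q_j(x(0))$ are
$$(5,16),\ (0,1),\ (0,2),\ (0,4),\ (-5,-23),$$
and the vectors $q_j(q(x(0)))$ are
$$(-15,-54),\ (5,16),\ (0,1),\ (-5,-29),\ (15,66).$$
Every vertex cut contains one of the pairs $\{0,2\}$, $\{0,3\}$, $\{1,3\}$, $\{1,4\}$, $\{2,4\}$. For these pairs, $\det(x^j-x^l,\,q_j-q_l)$ equals $-13,-1,6,-2,10$ respectively. So (15) holds, with $K=\mathbb Q$.

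Here $\sigma_*=\sqrt{\lambda_2/2}\approx0.831$. By Theorems 1 and 3, the execution with $\sigma=\pi/4$ is Zeno-free and synchronizes exponentially.

### B. Exceptional initial states

"Almost every" cannot be replaced by "every" in Theorem 2. Take a ring with $m\ge4$ and $f=0$. Restrict the initial states to a line in $\mathbb R^n$, and require them to be symmetric under the reflection of the ring that fixes a node $i$.

Until one of them triggers, the two neighbors of $i$ have the same state $x^i+y$, so $z_i=\sqrt2\,|y|$. Let $x^*$ be zero at $i$ and its neighbors, and equal to the graph distance from $i$ elsewhere. The proof of Theorem 2(2) applies near $x^*$. It gives initial states that are Zeno for every choice of thresholds.

### C. Sharpness of the threshold bound

To show that $\sigma_*$ cannot be increased, we need actual executions whose errors stay close to the worst case in (6). We attach fast nodes that make the other nodes sample an unfavorable input once and then hold it forever.

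**Theorem 4.** *Let $n\ge2$, let $M\ge6$ be an integer, and put $\lambda=4\sin^2(\pi/M)$. Suppose that $0\le\chi<c\lambda$ and $\underline\sigma>(c\lambda-\chi)/(c\sqrt{2\lambda})$. Then there are a graph with $\lambda_2=\lambda$, an analytic $f$ satisfying (5), and a nonempty open set of initial states with the following property. For every choice of thresholds in $[\underline\sigma,\bar\sigma]$, the execution is Zeno-free and does not synchronize.*

*Proof.* Take the Cartesian product of the $M$-cycle and a star with $r$ leaves, where $r$ is large. Over each vertex $j$ of the cycle lie one *hub* and $r$ *outer nodes*. Laplacian eigenvalues add under this product, and the star has algebraic connectivity $1\ge\lambda$. Hence $\lambda_2=\lambda$. The constants in $O(\cdot)$ below do not depend on $r$ or $t$.

Let $p_1,\dots,p_M$ be a regular polygon on a unit circle centered at the origin. Then
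$$p_{j-1}+p_{j+1}-2p_j=-\lambda p_j,\qquad\|p_{j+1}-p_j\|^2=\lambda .$$
Define
$$f(\xi)=\chi\xi-\nabla\psi(\xi),\qquad\psi(\xi)=\frac1r\sum_{j=1}^M\sqrt{\|\xi-p_j\|^2+r^{-4}} .$$
The function $\psi$ is analytic and convex, so (2) and (5) hold. Moreover, $\|\nabla\psi\|\le M/r$ and $Df(p_j)\preceq(\chi-r)I$.

Put $\mu=\lambda-\chi/c\in(0,1]$, and write the state of hub $j$ as $p_j+w_j$. Start the outer nodes over $j$ at $p_j$, and take
$$w_j(0)=\lambda p_j-f(p_j)/c=\mu p_j+O(1/r).$$
Each outer node then holds the input $-f(p_j)$, for which $p_j$ is an exponentially stable equilibrium. So for all initial states in a small neighborhood of this one, each outer node stays within $1/r$ of its $p_j$ as long as it does not trigger.

Consider times before $T$ up to the first moment at which an outer node triggers or some $\|w_j\|$ reaches $2$. A hub then has $q=-rw_j+O(1)$ and $z=O(\sqrt r)$. By (4), $\dot w_j=-crw_j+O(\sqrt r)$, and hence
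$$w_j(t)=\mu e^{-crt}p_j+O(r^{-1/2}).$$
Thus $\|w_j\|\le3/2$ for large $r$. The cycle edges give $z_i\ge\sqrt{2\lambda}-O(r^{-1/2})$ at every node. At an outer node over $j$,
$$\|e_i\|\le\|w_j(t)-w_j(0)\|+O(1/r)\le\mu+O(r^{-1/2}).$$

Since $\underline\sigma\sqrt{2\lambda}>\mu$, neither stopping condition can occur when $r$ is large. All $z_i$ stay bounded away from zero. So $T=\infty$ by Lemma 1, and the network does not synchronize. ∎

## V. Conclusion

We determined when Zeno behavior is exceptional for the local-energy rule of [12] with randomly varied thresholds, identity inner coupling, and node dynamics satisfying (2). The only obstruction is a scalar leaf. For $f(x)=\chi x$ and initial states in general position, a constant threshold that is transcendental over the data also excludes Zeno behavior. Under the Quad condition, these executions synchronize when the thresholds lie below $\sigma_*$, and Theorem 4 shows that this bound cannot be increased for vector states.

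We have not proved the dichotomy of Theorem 2 for a constant threshold. Theorem 3 leaves open nonlinear dynamics, graphs with cut vertices, and the countably many excluded thresholds. General inner coupling matrices, nonanalytic dynamics and the expected number of events also remain to be studied.

## References

[1] P. Tabuada, "Event-triggered real-time scheduling of stabilizing control tasks," *IEEE Trans. Autom. Control*, vol. 52, pp. 1680–1685, 2007.

[2] D. V. Dimarogonas, E. Frazzoli, and K. H. Johansson, "Distributed event-triggered control for multi-agent systems," *IEEE Trans. Autom. Control*, vol. 57, pp. 1291–1297, 2012.

[3] Y. Fan, G. Feng, Y. Wang, and C. Song, "Distributed event-triggered control of multi-agent systems with combinational measurements," *Automatica*, vol. 49, pp. 671–675, 2013.

[4] C. Nowzari, E. Garcia, and J. Cortés, "Event-triggered communication and control of networked systems for multi-agent consensus," *Automatica*, vol. 105, pp. 1–27, 2019.

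[5] Z. Sun, N. Huang, B. D. O. Anderson, and Z. Duan, "Comments on 'Distributed event-triggered control of multi-agent systems with combinational measurements'," *Automatica*, vol. 92, pp. 264–265, 2018.

[6] H. Yu and T. Chen, "On Zeno behavior in event-triggered finite-time consensus of multiagent systems," *IEEE Trans. Autom. Control*, vol. 66, pp. 4700–4714, 2021.

[7] G. S. Seyboth, D. V. Dimarogonas, and K. H. Johansson, "Event-based broadcasting for multi-agent average consensus," *Automatica*, vol. 49, pp. 245–252, 2013.

[8] C. Nowzari and J. Cortés, "Distributed event-triggered coordination for average consensus on weight-balanced digraphs," *Automatica*, vol. 68, pp. 237–244, 2016.

[9] X. Yi, K. Liu, D. V. Dimarogonas, and K. H. Johansson, "Distributed dynamic event-triggered control for multi-agent systems," in *Proc. IEEE Conf. Decision and Control*, 2017.

[10] J. Berneburg and C. Nowzari, "Robust dynamic event-triggered coordination with a designable minimum inter-event time," arXiv:1903.04734.

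[11] K. F. E. Tsang, M. Huang, L. Shi, and K. H. Johansson, "Stochastic event-triggered algorithm for distributed convex optimization," *IEEE Trans. Control Netw. Syst.*, vol. 10, no. 3, 2023.

[12] W. Lu, Y. Han, and T. Chen, "Synchronization in networks of linearly coupled dynamical systems via event-triggered diffusions," arXiv:1502.03602, 2015.

[13] D. G. Saari, "Improbability of collisions in Newtonian gravitational systems," *Trans. Amer. Math. Soc.*, vol. 162, pp. 267–271, 1971.

[14] W. Clark and A. Bloch, "Invariant forms in hybrid and impact systems and a taming of Zeno," arXiv:2101.11128.

[15] W. Vervaat, "On a stochastic difference equation and a representation of non-negative infinitely divisible random variables," *Adv. Appl. Probab.*, vol. 11, pp. 750–783, 1979.

[16] D. P. Borgers and W. P. M. H. Heemels, "Event-separation properties of event-triggered control systems," *IEEE Trans. Autom. Control*, vol. 59, pp. 2644–2656, 2014.

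[17] A. J. Engler and A. Prestel, *Valued Fields*. Springer, 2005.
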